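# Exact likelihood estimation for non-Gaussian moving averages with unit roots: limit laws and the absence of pile-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a Gaussian MA(1) with a unit root, the maximum likelihood estimator lands exactly on the unit circle with positive limiting probability. We show that this pile-up disappears for two broad classes of non-Gaussian noise, in moving averages of every order. The true polynomial may have zeros inside, outside and on the circle, with arbitrary multiplicities, and the exact likelihood is maximized over all coefficient vectors. We obtain the limit law of this global maximizer and show that its rate is optimal. For noise with finite Fisher information and enough moments, unit roots are estimated at rate $n$ and the limit is a Brownian functional. For noise whose density jumps at both ends of its support, such as the uniform, a simple unit root is estimated at rate $n^{3/2}$, and the limit is determined by a Poisson polytope with Brownian coefficients. In both cases the probability that the estimate has any zero on the circle tends to zero.

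## 1. Introduction

The moving average model of order $q\ge1$ is

$$X_t=\theta(B)Z_t,\qquad \theta(z)=\theta_0+\theta_1z+\cdots+\theta_qz^q,\tag{1.1}$$

where $B$ is the backshift operator and $\{Z_t\}$ is iid with mean 0, variance 1 and density $f$. We take $f$ as given, and the unknown scale is part of $\theta$.

If $f$ is Gaussian, reflecting zeros of $\theta$ in the unit circle and rescaling leaves the likelihood unchanged. For an MA(1) with a unit root, this symmetry produces the pile-up effect: the estimator converges at rate $n$ and has an atom at the unit root that survives in the limit (Anderson and Takemura [1], Davis and Dunsmuir [6]). Davis and Song [7] treat local maximizers of the Gaussian likelihood for the MA(2) and outline a method for higher orders.

Non-Gaussian noise removes the symmetry (Breidt and Davis [2]). Likelihood estimation away from the circle was developed by Lii and Rosenblatt [14] and Hsu and Breidt [11]. Breidt, Davis, Hsu and Rosenblatt [3] asked whether pile-up persists once the parameter is identified. They found the finite-dimensional limits of the Laplace likelihood of an MA(1), augmented by an initial value. After integrating out that value, they argued heuristically that the maximizer nearest to 1 does not pile up, and they asserted the same for the global maximizer. Davis and Song [8] supplied functional convergence theorems for such criteria. These local results do not locate the global maximum of a non-Gaussian likelihood, nor do they cover other densities or several unit roots.

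In this paper we answer the question for the global maximizer of the correctly specified exact likelihood, for every order and every configuration of zeros. For regular noise, the deciding quantity is the Fisher information $J\ge1$. The limit likelihood contains an extra Brownian motion with coefficient $\sqrt{J-1}$, which vanishes only for Gaussian noise. This term gives the estimated unit roots an absolutely continuous limit law. For bounded noise with jumps there is a second regime, with faster rates and again no pile-up.

We integrate out initial values as in [3, 7], and we follow the scheme of Ibragimov and Has'minskii [12], which combines Hellinger affinities with bounds on likelihood increments. Two devices make that scheme work across the circle. First, the likelihood is dominated by that of a nearby density with bounded score. Second, separated blocks of observations are independent, and an alternative that is distant for the whole sample is local for a block of suitable length. The local limit theorem therefore yields the global bound. Poisson limits for discontinuous densities are familiar from [12, Chapter V] and, in regression, from [5, 13].

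Section 2 states the results. Sections 3 and 4 derive the limit of the likelihood ratio, Section 5 studies its maximizer, and Section 6 controls the rest of the parameter space. Section 7 treats pile-up and gives examples.

## 2. Main result

We consider two classes of densities. In both, $\psi=-f'/f$ where $f>0$, and $\psi=0$ elsewhere.

**(R)** *Regular noise.* The density $f$ is locally absolutely continuous and not Gaussian, $E(1+Z_0^2)\psi^2(Z_0)<\infty$, and $E|Z_0|^{2r}<\infty$ for some $r>q+1$. We put $\delta=n^{-1/2}$.

**(B)** *Bounded noise.* The density $f$ is positive and continuously differentiable on an interval $[a,b]$, and vanishes elsewhere. We put $\delta=n^{-1}$ and $r=q+2$.

In both cases let $\eta=\delta\sqrt n$.

Put $N=n+q$, $\boldsymbol Z=(Z_{1-q},\dots,Z_n)'$ and $F(\boldsymbol z)=\prod_t f(z_t)$. The observations are $\boldsymbol X=(X_1,\dots,X_n)'=A_\theta\boldsymbol Z$ for an $n\times N$ matrix $A_\theta$. For $\theta\ne0$ the exact likelihood is

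$$p_\theta(\boldsymbol x)=\det(A_\theta A_\theta')^{-1/2}\int_{\{A_\theta \boldsymbol z=\boldsymbol x\}}F(\boldsymbol z)\,d\boldsymbol z,\tag{2.1}$$

where the integral is $q$-dimensional.

The true value $\theta^*$ has exact order $q$, that is, $\theta_0^*\theta_q^*\neq0$. Let $\hat\theta_n$ be any maximizer of $p_\theta(\boldsymbol X)$ over $\mathbb R^{q+1}\setminus\{0\}$. If $f$ is symmetric, then $p_\theta=p_{-\theta}$, and we choose the sign that brings $\hat\theta_n$ closer to $\theta^*$.

Factor the true polynomial as

$$\theta^*(z)=\sigma\,\phi_+^*(z)\,z^{q_-}\phi_-^*(1/z)\prod_{\omega\in\Omega}(1-\omega z)^{m_\omega}.$$

Here $\phi_\pm^*$ have degrees $q_\pm$, constant term 1 and no zeros in $|z|\le1$, and $\Omega$ is a finite subset of the unit circle. Let $d=\sum_\omega m_\omega$. Under (B) we assume $d\ge1$. We write $m$ for $m_\omega$ when $\omega$ is understood.

The local parameter is $u=(s,h,c)\in\mathbb R\times\mathbb R^{q_++q_-}\times\mathbb R^d$. Its last part lists complex numbers $c_{\omega k}$, $1\le k\le m_\omega$, subject to $c_{\bar\omega k}=\overline{c_{\omega k}}$. Define $\theta_n(u)$ by replacing $\sigma$ with $\sigma e^{\delta s}$, $\phi_\pm^*$ with $\phi_\pm=\phi_\pm^*+\delta\sum_{j=1}^{q_\pm}h_{\pm j}z^j$, and $(1-\omega z)^m$ with

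$$\pi_\omega(z)=(1-\omega z)^m+\eta\sum_{k=1}^m c_{\omega k}\Big(\frac{\omega z}{n}\Big)^k(1-\omega z)^{m-k}
=\prod_{j=1}^m\Big\{1-\omega\Big(1+\frac{\beta_j}n\Big)z\Big\}.\tag{2.2}$$

The $\beta_j$ are the zeros of

$$\beta^m+\eta\,(c_{\omega1}\beta^{m-1}+\cdots+c_{\omega m}).\tag{2.3}$$

Since the factors of $\theta^*$ are coprime, this defines smooth coordinates $u=u_n(\theta)$ on a small fixed neighborhood $\mathcal U$ of $\theta^*$.

The two limits share some notation.

- The vector $Y_t$ has components $B^{\pm j}\phi_\pm^*(B^{\pm1})^{-1}Z_t$, $1\le j\le q_\pm$. We write $h'Y_t=\sum_{k}\gamma_kZ_{t-k}$, so that $\gamma_0=0$.
- The process $S_\omega(x)$, $0\le x\le1$, is the limit of $n^{-1/2}\sum_{t\le nx}\bar\omega^tZ_t$. These Brownian motions are real for $\omega=\pm1$, complex otherwise, and independent apart from $S_{\bar\omega}=\overline{S_\omega}$.
- The variable $\alpha=(\alpha_\omega)\in\mathbb R^d$ lists polynomials of degree less than $m_\omega$ with $\alpha_{\bar\omega}=\overline{\alpha_\omega}$. It represents the initial values belonging to the unit roots.

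**The limit under (R).** Put

$$J=E\psi^2(Z_0),\qquad J_1=EZ_0\psi^2(Z_0),\qquad J_2=E\{Z_0\psi(Z_0)-1\}^2.$$

Jointly with the $S_\omega$, let $W_\omega(x)$, $\Delta_0$ and $\Delta$ be the Gaussian limits of

$$n^{-1/2}\sum_{t\le nx}\bar\omega^t\psi(Z_t),\qquad n^{-1/2}\sum_{t\le n}\{Z_t\psi(Z_t)-1\},\qquad n^{-1/2}\sum_{t\le n}\psi(Z_t)Y_t.$$

The vector $\Delta$ is independent of the rest, and its covariance matrix satisfies $h'\Sigma h=\sum_k(J\gamma_k^2+\gamma_k\gamma_{-k})$. Let $\kappa_\omega$ be the exponential polynomial with Laplace transform $(1+\sum_kc_{\omega k}\beta^{-k})^{-1}-1$. Set

$$G_\omega(x)=\alpha_\omega(x)+\int_0^x\kappa_\omega(x-y)\{dS_\omega(y)+\alpha_\omega(y)\,dy\},\tag{2.4}$$

$$\begin{aligned}\Lambda(u,\alpha)={}&s\Delta_0-\tfrac12J_2s^2+h'\Delta-\tfrac12h'\Sigma h+J_1s\int_0^1G_1\,dx\\&-\sum_{\omega\in\Omega}\Big\{\int_0^1G_\omega\,d\overline{W_\omega}+\frac J2\int_0^1|G_\omega|^2dx\Big\}.\end{aligned}\tag{2.5}$$

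The stochastic integrals are Itô integrals. Here and below, $G_1=0$ if $1\notin\Omega$.

**The limit under (B).** Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $f(a)+f(b)$ on $(0,\infty)$. Give each point four independent marks:

- an endpoint $E_i\in\{a,b\}$, with probabilities proportional to $f(a)$ and $f(b)$;
- a time $x_i$, uniform on $[0,1]$;
- a phase $\zeta_i$, Haar distributed on the closure of the group $\{(\omega^t)_{\omega\in\Omega}:t\in\mathbb Z\}$;
- a copy $Y^{(i)}$ of $Y_0$.

The marked process is independent of the $S_\omega$. Set

$$S_\omega^{(k)}(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,dS_\omega(y),\qquad G_\omega=\alpha_\omega-\sum_kc_{\omega k}S_\omega^{(k)},$$

and $\lambda=bf(b)-af(a)>0$. Define

$$\Lambda(u,\alpha)=-\lambda s+\{f(b)-f(a)\}\int_0^1G_1\,dx\tag{2.6}$$

provided that

$$\operatorname{sign}(E_i)\Big\{-sE_i-h'Y^{(i)}+\sum_\omega\zeta_{i\omega}G_\omega(x_i)\Big\}\le\Gamma_i\quad\text{for all }i,\tag{2.7}$$

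and $\Lambda=-\infty$ otherwise.

In both cases the limit likelihood is

$$L(u)=\int e^{\Lambda(u,\alpha)}d\alpha\Big/\int e^{\Lambda(0,\alpha)}d\alpha .$$

**Theorem 2.1.** *Assume (R) or (B). With probability tending to one, the global maximizer $\hat\theta_n$ exists and lies in $\mathcal U$. The process $L$ has almost surely a unique maximizer $\hat u=(\hat s,\hat h,\hat c)$, the law of $\hat c$ is absolutely continuous on $\mathbb R^d$, and*

$$u_n(\hat\theta_n)\xrightarrow{d}\hat u .$$

**Theorem 2.2.** *Assume (R) or (B). Then*

$$P\big(\hat\theta_n(z)=0\text{ for some }|z|=1\big)\to0 .$$

*The estimate of a simple unit root falls on either side of the circle with limiting probability $1/2$.*

**Remark.** By (2.3), a unit root of multiplicity $m$ is estimated at rate $n$ under (R) and at rate $n^{1+1/(2m)}$ under (B). Under (R), $\hat h$ is $N(0,\Sigma^{-1})$ and independent of $(\hat s,\hat c)$.

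In the proofs, $n$ is large and $C$ denotes constants not depending on $n$. The letter $B$ also denotes the $N\times N$ lag matrix. The matrix $A_\theta$ consists of the last $n$ rows of $\theta(B)$. It also consists of the first $n$ rows of $\theta^\dagger(B')$, where $\theta^\dagger(z)=z^q\theta(1/z)$.

## 3. A smooth upper bound for the likelihood

Write $\langle x\rangle=(1+x^2)^{1/2}$ and define

$$g(x)=\sup_y f(y)\exp\{-|\operatorname{arsinh}x-\operatorname{arsinh}y|/\delta\},\qquad \chi=-g'/g .$$

Then $g\ge f$, $g>0$ and $\delta\langle x\rangle|\chi(x)|\le1$.

**Lemma 3.1.** *We have $g\le C\langle x\rangle^{-r-1}$ and*

$$\int(g-f)\le \frac Cn,\qquad\int\langle x\rangle^r(g-f)\le C\delta,\qquad\delta^2\int\langle x\rangle^2\chi^2g\le \frac Cn .$$

*Under (R), $\int(g-f)=o(1/n)$.*

*Proof.* Under (B), $g=f$ on $[a,b]$, and outside it $g$ decreases exponentially at rate $n$ in the variable $\operatorname{arsinh}x$. The claims follow directly.

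Under (R), Cauchy–Schwarz gives $\int\langle x\rangle^{r+1}|f'|<\infty$, so $f\le C\langle x\rangle^{-r-1}$. The same bound holds for $g$, because $\log\langle x\rangle$ is 1-Lipschitz in $\operatorname{arsinh}x$.

Let $g_+$ be the supremum restricted to $y\le x$, and put $e=g_+-f$. The function $g_+\exp(\operatorname{arsinh}x/\delta)$ is a running maximum, and it is locally constant where $e>0$. Hence, almost everywhere,

$$\delta\langle x\rangle e'+e=-(\delta\langle x\rangle f'+f)1_{\{e>0\}}.\tag{3.1}$$

Multiplying by $\langle x\rangle^r$ and integrating by parts gives $\int\langle x\rangle^re\le C\delta$. Integrating (3.1) itself gives

$$\frac12\int e+\int_{e>0}f\le\delta\Big(\int_{e>0}f\Big)^{1/2}\Big(\int_{e>0}\langle x\rangle^2\psi^2f\Big)^{1/2}.$$

Thus $\int_{e>0}f=O(\delta^2)$. The last integral therefore tends to zero, and the left side is $o(\delta^2)$.

The supremum over $y\ge x$ is handled in the same way, so $\int_{g>f}g=o(1/n)$. The bound involving $\chi$ follows because $\chi=\psi$ almost everywhere on $\{g=f\}$. □

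Let $\bar p_\theta$ and $\bar P_\theta$ be the likelihood and the law for the noise density $g/\int g$. Then

$$p_\theta\le\Big(\int g\Big)^N\bar p_\theta\le C\bar p_\theta .\tag{3.2}$$

**Lemma 3.2.** *The function $\bar p_\theta(\boldsymbol x)$ is locally Lipschitz in $\theta\ne0$. With norms taken in $L^r(\bar P_\theta)$,*

$$\|\nabla_\theta\log\bar p_\theta\|_r\le Cn^{q+1}/|\theta|\quad(\theta\neq0),\qquad
\|\nabla_u\log\bar p_{\theta_n(u)}\|_r\le C(1+|u|)^q\quad(u\in u_n(\mathcal U)).$$

*Proof.* If $A_\theta K=A_{\dot\theta}$, then $A_{\theta+\tau\dot\theta}=A_\theta(I+\tau K)$. A linear change of variables therefore expresses nearby likelihoods as integrals over one fixed fiber. For fixed $n$, the integrands and their difference quotients are $O((1+|\boldsymbol z|)^{-r})$, which is integrable in dimension $q$. This proves the Lipschitz property. It also shows that the score in direction $\dot\theta$ is the conditional expectation, given $\boldsymbol X$, of

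$$\Xi=\sum_{t,j}K_{tj}\chi(Z_t)Z_j-\operatorname{tr}K .$$

We claim that

$$\|\Xi\|_r\le CM\quad\text{if every row of $K$ has Euclidean norm at most }\delta M.\tag{3.3}$$

Under $\bar P_\theta$ we have $E\chi(Z_t)=0$ and $EZ_t\chi(Z_t)=1$. Lemma 3.1 gives $E|Z_t|^r\le C$, $|EZ_t|\le Cn^{-1/2}$, and $E|\delta\langle Z_t\rangle\chi(Z_t)|^k\le C/n$ for all $k\ge2$.

The terms with $j<t$ form a martingale $\sum_t\delta\chi(Z_t)U_t$, with $U_t$ predictable and $\|U_t\|_r\le CM$. By Rosenthal's inequality [10, Theorem 2.12], its $r$th absolute moment is at most

$$CE\Big(n^{-1}\sum U_t^2\Big)^{r/2}+Cn^{-1}\sum E|U_t|^r\le CM^r.$$

The terms with $j>t$ are treated in reversed time, and the diagonal is a sum of independent centered variables. This proves (3.3).

For a polynomial $P$ of degree less than $N$ and any $\zeta\in\mathbb C$, solving a first order recursion in its stable direction gives

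$$|P|\le 2N\,|(z-\zeta)P|/(1+|\zeta|)$$

for the coefficient norms. Applying this to each factor of $\theta$ shows that $A_\theta$ has a right inverse of norm at most $Cn^q/|\theta|$. The first bound now follows from (3.3).

For the coordinates $s$ and $h$, take $K=\delta I$, $\delta B^j\phi_+(B)^{-1}$ or $\delta B'^j\phi_-(B')^{-1}$. Their rows have norm $O(\delta)$.

For $c_{\omega k}$, put $\omega_j=\omega(1+\beta_j/n)$ and note that $|\beta_j|\le C(1+|u|)$. Substitute $1-\omega z=(1-\omega_jz)+\omega\beta_jz/n$ in the $j$th factor of $(1-\omega z)^{m-k}$. This writes $\partial\pi_\omega/\partial c_{\omega k}$ as a sum over nonempty sets $\mathcal J\subset\{1,\dots,m\}$ of terms

$$O\big(\eta\,n^{-|\mathcal J|}(1+|u|)^q\big)\;z^{|\mathcal J|}\prod_{j\notin \mathcal J}(1-\omega_jz).$$

Let $H_j=B(I-\omega_jB)^{-1}$ if $|\omega_j|\le1$, and $H_j=-(\omega_jI-B')^{-1}$ otherwise. Its entries are bounded by 1, and $(I-\omega_jB)H_j$ agrees with $B$ outside the first row. Hence $A_{(1-\omega_jz)P}H_j=A_{zP}$ whenever $\deg P<q$.

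We may therefore build $K$ from the products $\prod_{j\in\mathcal J}H_j$, taking real parts at the end. These products have entries bounded by $N^{|\mathcal J|-1}$. So the entries of $K$ are at most $C\eta(1+|u|)^q/n$, and (3.3) gives the second bound. □

## 4. Limit of the likelihood ratio

Let $L_n(u)=p_{\theta_n(u)}(\boldsymbol X)/p_{\theta^*}(\boldsymbol X)$.

**Proposition 4.1.** *The process $L$ is continuous. There are processes $\bar L_n\ge L_n$ that converge in distribution to $L$ in the topology of uniform convergence on compact sets, and $\bar L_n-L_n\to0$ in probability along every bounded sequence of arguments.*

### 4.1. Integrating out the initial values

Put $D_\omega=n^{-1}\omega B(I-\omega B)^{-1}$ and

$$T_u=e^{-\delta s}\,\frac{\phi_+^*}{\phi_+}(B)\,\prod_\omega\Big(I+\eta\sum_kc_{\omega k}D_\omega^k\Big)^{-1}\,\frac{\phi_-^*}{\phi_-}(B').$$

Then $A_{\theta_n(u)}T_u=A_{\theta^*}$ and $\det T_u=e^{-N\delta s}$. The $(t,j)$ entry of $D_\omega^k$ is $n^{-k}\omega^{t-j}\binom{t-j-1}{k-1}$ for $t>j$, and zero otherwise. Expanding in powers of $D_\omega$, we find that for bounded $u$ the entries of $T_u-I$, $T_u^{-1}-I$ and $\partial T_u/\partial u_i$ are at most

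$$C(\delta\varrho^{|t-j|}+\eta/n)\tag{4.1}$$

for some $\varrho<1$.

The kernel of $A_{\theta^*}$ consists of the vectors $v_\alpha+w_\xi$, where

$$v_{\alpha,t}=\delta\sum_\omega\omega^t\alpha_\omega(t/n).$$

The vector $w_\xi$ is the sum of a sequence annihilated by $\phi_+^*(B)$ and one annihilated by $\phi_-^*(B^{-1})$. These decay geometrically from the left and right ends of the sample, and $\xi\in\mathbb R^{q-d}$ lists their starting values. With $F_u(\boldsymbol z)=\det T_u\,F(T_u\boldsymbol z)$, formula (2.1) gives

$$L_n(u)=\frac{\mathcal I_n(u)}{\mathcal I_n(0)},\qquad\mathcal I_n(u)=\iint F_u(\boldsymbol Z+v_\alpha+w_\xi)\,d\alpha\,d\xi .\tag{4.2}$$

We will use the following law of large numbers. Let $U_t$ be an integrable stationary function of the noise sequence, let $|\omega|=1$, and let $H_n$ converge in distribution, in the uniform topology, to a continuous process. Applying the mean ergodic theorem on short intervals gives

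$$n^{-1}\sum_t\omega^tU_tH_n(t/n)=1_{\{\omega=1\}}\,EU_0\int_0^1H_n\,dx+o_p(1).\tag{4.3}$$

### 4.2. Regular noise

Write $\kappa_\omega(x)=\sum_{k\ge1}\rho_kx^{k-1}/(k-1)!$. The $\rho_k$ are polynomials in $c$ that grow at most geometrically in $k$ on compact sets. Termwise integration in (2.5) therefore gives a version of $\Lambda$ that is smooth in $(u,\alpha)$. The Volterra map in (2.4) is injective in $\alpha$, so $\Lambda$ is a strictly concave quadratic in $\alpha$. Thus $L$ is smooth and positive.

By (4.1), the three matrices listed there have bounded Hilbert–Schmidt norm, and their rows and columns have norm $O(\delta)$. Also $|v_\alpha+w_\xi|\asymp|\alpha|+|\xi|$.

*Step 1: a smooth criterion.* Choose $\psi_\epsilon\in C_c^\infty$ with

$$E\psi_\epsilon(Z_0)=0,\qquad EZ_0\psi_\epsilon(Z_0)=1,\qquad E\langle Z_0\rangle^2(\psi-\psi_\epsilon)^2(Z_0)\le\epsilon^2 .$$

Let $\Psi_\epsilon$ be a primitive of $\psi_\epsilon$, and define

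$$\Lambda_n^\epsilon(u,\alpha;\boldsymbol z)=\log\det T_u-\sum_t\{\Psi_\epsilon(z_t+y_t)-\Psi_\epsilon(z_t)\},\qquad \boldsymbol y=T_u(\boldsymbol z+v_\alpha)-\boldsymbol z .$$

Fix $u,\alpha,\xi$ and take $\boldsymbol z=\boldsymbol Z+w_\xi$. Let $K_\omega$ have entries $n^{-1}\omega^{t-j}\kappa_\omega((t-j)/n)1_{\{t>j\}}$. The factor of $T_u$ belonging to $\omega$ is $I+K_\omega$, up to entries that are uniformly $o(1/n)$. For $\omega\neq\omega'$, summation by parts shows that $K_\omega K_{\omega'}$ has entries $o(1/n)$. Multiplying out,

$$T_u=I-\delta sI-\delta(\gamma_{t-j})_{t,j}+\sum_\omega K_\omega+K^\circ,$$

where

$$\|K^\circ\|_{HS}\to0,\qquad\operatorname{tr}K^\circ\to\tfrac12s^2+\tfrac12\sum_k\gamma_k\gamma_{-k}.$$

The two parts of the trace come from $e^{-\delta s}$ and from the product of the $\phi_+$ and $\phi_-$ factors.

Let $G_{n\omega}$ be (2.4) with $S_\omega$ replaced by the partial sum process, using only times before $t$ at the argument $t/n$. Then

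$$y_t=\delta\Big\{-sZ_t-h'Y_t+\sum_\omega\omega^tG_{n\omega}(t/n)\Big\}+(K^\circ\boldsymbol Z)_t,$$

up to a nonrandom vector of norm $o(1)$ and end effects of absolute sum $O_p(\delta)$. Both $\sum|y_t|^3$ and $\sum|w_{\xi,t}y_t|$ are $o_p(1)$, so

$$\Lambda_n^\epsilon=-N\delta s-\sum_t\psi_\epsilon(Z_t)y_t-\frac12\sum_t\psi_\epsilon'(Z_t)y_t^2+o_p(1).$$

In the linear sum, $K^\circ$ contributes $\operatorname{tr}K^\circ+o_p(1)$. The kernel $\kappa_\omega(x-y)$ is a finite sum of products of a function of $x$ and a function of $y$. The double sums therefore converge to the corresponding Itô integrals, jointly with the partial sums, by Chan and Wei [4, Theorem 2.4]. The quadratic sum is evaluated by (4.3).

Hence $\Lambda_n^\epsilon$ has finite-dimensional limit $\Lambda^\epsilon(u,\alpha)$, which does not involve $\xi$. It is (2.5) with $\psi_\epsilon$ in place of $\psi$ in the Gaussian variables, and with

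$$E\psi_\epsilon'(Z_0),\qquad EZ_0\psi_\epsilon'(Z_0),\qquad 1+EZ_0^2\psi_\epsilon'(Z_0)$$

in place of $J,J_1,J_2$ in the quadratic terms. Integration by parts shows that these constants tend to $J,J_1,J_2$ as $\epsilon\to0$. So $\Lambda^\epsilon\to\Lambda$ in distribution, uniformly on compact sets.

For fixed $u$ and $\epsilon$, the convergence of $\Lambda_n^\epsilon(\tau u,\tau\alpha;\boldsymbol Z+w_\xi)$ is also uniform on compact sets of $(\tau,\alpha,\xi)\in\mathbb R^{q+1}$. Indeed, each first derivative equals

$$\partial\log\det T-\sum_t\psi_\epsilon(Z_t)\,\partial y_t+O\big(1+(1+|\boldsymbol y|)\,|\partial\boldsymbol y|\big),$$

where $T=T_{\tau u}$. This is bounded in $L^r$, by the argument for (3.3), the $2r$ moments of $Z_0$, and $\operatorname{tr}\{(T^{-1}-I)\partial T\}=O(1)$. Since $r>q+1$, Morrey's inequality gives tightness.

*Step 2: comparison with the true density.* Fix $u$ and $M,M'>0$. Let $\mathcal G$ be the set of $\boldsymbol z$ with $|\Lambda_n^\epsilon(\tau u,\tau\alpha;\boldsymbol z)|\le M'$ for all $\tau\in[0,1]$ and $|\alpha|\le M$. Put $\boldsymbol z^\tau=T_{\tau u}(\boldsymbol z+\tau v_\alpha)$ and

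$$Q_\tau(\boldsymbol z)=F_{\tau u}(\boldsymbol z+\tau v_\alpha)\exp\{-\Lambda_n^\epsilon(\tau u,\tau\alpha;\boldsymbol z)\}.$$

Then $Q_0=F$, and $Q_\tau$ is absolutely continuous in $\tau$ with

$$\dot Q_\tau=-Q_\tau\sum_t(\psi-\psi_\epsilon)(z_t^\tau)\,\dot z_t^\tau .$$

Here $\dot{\boldsymbol z}^\tau=K\boldsymbol z^\tau+v$ with $\|K\|_{HS}+|v|\le C$. Under the density $F_{\tau u}(\cdot+\tau v_\alpha)$, the $z_t^\tau$ are iid with density $f$. The function $\psi-\psi_\epsilon$ is orthogonal to $1$ and $x$ in $L^2(f)$, so the sum has second moment at most $C\epsilon^2$. Integrating over $\tau$ gives

$$\int_{\mathcal G}\Big|F_u(\boldsymbol z+v_\alpha)-F(\boldsymbol z)e^{\Lambda_n^\epsilon(u,\alpha;\boldsymbol z)}\Big|\,d\boldsymbol z\le Ce^{2M'}\epsilon,\qquad|\alpha|\le M,\tag{4.4}$$

with $C$ independent of $\epsilon$ and $M'$.

*Step 3: integration.* For any subspace $\mathcal V$ and any $\varphi\ge0$, Fubini's theorem gives

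$$E\,\frac{\int_{\mathcal V}\varphi(\boldsymbol Z+v)\,dv}{\int_{\mathcal V}F(\boldsymbol Z+v)\,dv}\le\int_{\mathbb R^N}\varphi .\tag{4.5}$$

Take $\mathcal V=\ker A_{\theta^*}$, with orthogonal projection $\Pi$, and $\varphi=F_u1_{\{|\Pi\boldsymbol z|>M\}}$. The right side is $P(|\Pi T_u^{-1}\boldsymbol Z|>M)\le C/M^2$, and $|\Pi\boldsymbol Z|=O_p(1)$. So restricting $\mathcal I_n(u)$ to $|\alpha|,|\xi|\le M$ causes an error which, relative to $\mathcal I_n(0)$, tends to zero in probability as $M\to\infty$, uniformly in $n$. For the same reason, the set $|\xi|\le M$ carries a fraction $\iota_{nM}$ of $\mu_n=\int F(\boldsymbol Z+w_\xi)\,d\xi$ that tends to 1 in this sense.

By Step 1, for large $M'$ and all small $\epsilon$, the points $\boldsymbol Z+w_\xi$ with $|\xi|\le M$ all lie in $\mathcal G$ with high limiting probability. On this event, apply (4.5) with $\mathcal V=\{w_\xi\}$ to the error in (4.4). The restricted integral, divided by $\mu_n$, then equals

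$$\iota_{nM}\int_{|\alpha|\le M}e^{\Lambda_n^\epsilon(u,\alpha;\boldsymbol Z)}d\alpha+o_p(1),$$

up to an error of expectation at most $Ce^{2M'}\epsilon$. Let $n\to\infty$, $\epsilon\to0$, $M'\to\infty$ and $M\to\infty$, in this order. The argument applies jointly to finitely many $u$, including $u=0$. Hence $L_n\to L$ in finite-dimensional distributions.

*Step 4: tightness.* Put $\bar L_n(u)=(\int g)^N\bar p_{\theta_n(u)}/p_{\theta^*}\ge L_n(u)$. By Lemma 3.1,

$$E(\bar L_n-L_n)\le\Big(\int g\Big)^N-1\to0$$

uniformly in $u$. By Lemma 3.2, $E|\nabla\bar L_n^{1/r}|^r$ is bounded on compact sets, so Morrey's inequality gives tightness of $\bar L_n$. This proves Proposition 4.1 under (R). □

### 4.3. Bounded noise

Write $u=(s,\tilde u)$. The constraints (2.7) have the form

$$\Gamma_i+|E_i|\,s+\boldsymbol a_i'\tilde u+\boldsymbol e_i'\alpha\ge0,\tag{4.6}$$

where $\boldsymbol e_i\ne0$ and the vectors $\boldsymbol a_i,\boldsymbol e_i$ are almost surely bounded in $i$.

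The support of the law of $\boldsymbol e_i$ is symmetric. It spans $\mathbb R^d$, because the sequences $\omega^t$ are linearly independent. So almost surely $\boldsymbol e_1,\dots,\boldsymbol e_k$ positively span $\mathbb R^d$ for some $k$. For bounded $u$, the feasible $\alpha$ are therefore bounded and only finitely many constraints matter. By dominated convergence, $\int e^\Lambda d\alpha$ is jointly continuous in $u$ and in the coefficients of these constraints. It is positive at $u=0$.

Now let $u$ range over a compact set and put $\boldsymbol z=T_u(\boldsymbol Z+v_\alpha+w_\xi)$. The integrand in (4.2) vanishes unless $\boldsymbol z\in[a,b]^N$. By (4.1), $T_u^{\pm1}-I$ has operator norm $O(n^{-1/2})$ on $\ell^\infty$. Since $\|v_\alpha+w_\xi\|_\infty\asymp|\alpha|/n+|\xi|$, we may assume $|\xi|\le C$.

Let $\mathcal E$ be the set of times within $\log^2n$ of either end of the sample. Expanding $T_u$ to first order gives, uniformly in $u$, $\xi$ and $t\notin\mathcal E$,

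$$n(z_t-Z_t)=-sZ_t-h'Y_t+\sum_\omega\omega^t\Big\{\alpha_\omega-\sum_kc_{\omega k}S_{n\omega}^{(k)}\Big\}(t/n)+o_p(1)(1+|\alpha|).\tag{4.7}$$

Here $S_{n\omega}^{(k)}(t/n)=\sqrt n\,\bar\omega^t(D_\omega^k\boldsymbol Z)_t$ converges in distribution to $S_\omega^{(k)}$. For $t\in\mathcal E$, we have $z_t=Z_t+w_{\xi,t}+O_p((1+|\alpha|)/n)$ uniformly.

For fixed $M$, the number of times at which $Z_t$ is within $M/n$ of an endpoint is binomial with bounded mean. With probability tending to one, these times avoid $\mathcal E$ and are more than $2\log^2n$ apart. Their positions are uniform, and the sequence $(t/n,(\omega^t)_\omega)$ is asymptotically equidistributed. The associated $Y_t$ depend, up to $o(1)$, on disjoint windows of radius $\log^2n$, which contribute $o(1)$ to the normalized partial sums.

It follows that the scaled distances to the endpoints, with their marks, converge jointly with the $S_{n\omega}^{(k)}$ to the objects of Section 2. By (4.7) and positive spanning, the feasible $\alpha$ are $O_p(1)$. The constraints at times outside $\mathcal E$ then converge to (4.6).

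On the feasible set, (4.3) and (4.7) show that

$$\log\det T_u+\sum_{t\notin\mathcal E}\log\frac{f(z_t)}{f(Z_t)}$$

converges uniformly to $-s+sEZ_0\psi(Z_0)-E\psi(Z_0)\int_0^1 G_1\,dx$. This is (2.6), since $EZ_0\psi(Z_0)=1-\lambda$ and $E\psi(Z_0)=f(a)-f(b)$.

It remains to integrate $\prod_{t\in\mathcal E}f(z_t)$ over $\xi$. Consider the bounded convex set

$$\mathcal C=\{\xi:Z_t+w_{\xi,t}\in[a,b]\text{ for all }t\in\mathcal E\}.$$

With probability tending to one, every $Z_t$ with $t\in\mathcal E$ is at least $n^{-1/2}$ from the endpoints. The perturbed domain then lies between dilates $(1\mp o_p(1))\mathcal C$.

Extend $\log f$ to a Lipschitz function on $\mathbb R$. The perturbation changes the integrand by a factor $1+O_p(n^{-1}\log^2n)$. The integrand also varies by only a bounded factor over $2\mathcal C$, because $\sum_t|w_{\xi,t}|\le C$. So the integral is $1+o_p(1)$ times a quantity free of $(u,\alpha)$, and this quantity cancels in (4.2). The continuity noted after (4.6) now proves Proposition 4.1 with $\bar L_n=L_n$. □

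## 5. The limit process

**Proposition 5.1.**

*(i) For every $u\ne0$, $P(L(u)=1)<1$.*

*(ii) Suppose that $\limsup_{|u|\to\infty}L(u)<1$ almost surely. Then $L$ has almost surely a unique maximizer, and $\hat c$ has an absolutely continuous law.*

The hypothesis of (ii) is verified in Section 6, using only (i). For uniqueness we use the standard device of differentiating the maximal value with respect to a continuously distributed input.

### 5.1. Regular noise

We have $EZ_0\psi(Z_0)=1$, so $J\ge1$, with equality only if $f'=-xf$. As $f$ is not Gaussian, $\nu=\sqrt{J-1}>0$. In particular $\Sigma$ is positive definite, and the maximization over $h$ separates off.

Also $J_1^2<JJ_2$, since equality would make $(x-x_0)f(x)$ constant for some $x_0$. For fixed $c$, $\Lambda$ is therefore a strictly concave quadratic in $(s,\alpha)$, and $c$ determines the best $s$ uniquely.

Computing covariances gives

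$$W_\omega=S_\omega+\nu V_\omega,$$

where $(V_\omega)$ is an independent copy of $(S_\omega)$. If $1\in\Omega$, then $\Delta_0$ is $J_1V_1(1)/\nu$ plus a variable independent of all these processes. Otherwise $\Delta_0$ is itself independent of them.

Let $\mathbb H$ be the real Hilbert space of families $\varphi_\omega\in L^2[0,1]$ with $\varphi_{\bar\omega}=\overline{\varphi_\omega}$, and let $\varphi^1,\varphi^2,\dots$ be an orthonormal basis. By the Cameron–Martin theorem, the shift $dV_\omega\mapsto dV_\omega+\varphi_\omega\,dx$ preserves null events.

Let $\ell(c,\varphi)$ be the value of $\max_{s,h}\log\int e^\Lambda d\alpha$ after this shift. It is smooth. The integral is Gaussian, so $\ell$ equals $\max_{s,h,\alpha}\Lambda$ plus a nonrandom function of $c$. From (2.5),

$$(\nabla_\varphi\ell)_\omega(x)=-\nu\int_0^x\kappa_\omega(x-y)\,dS_\omega(y)+\text{a function smooth in }(x,c).\tag{5.1}$$

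If $\kappa\not\equiv0$ is entire and vanishes to exact order $k$ at 0, the $k$th derivative of $\int_0^x\kappa(x-y)\,dS_\omega(y)$ is $\kappa^{(k)}(0)S_\omega(x)$ plus a $C^1$ function. So almost surely no integral of this form is smooth. Moreover, Laplace transforms show that $c\mapsto(\kappa_\omega)$ is injective with injective derivative. Thus, almost surely,

$$c\mapsto\nabla_\varphi\ell(c,0)\ \text{ is injective and has an injective derivative at every }c.\tag{5.2}$$

*Proof of (i).* If $c=0$ and $u\neq0$, then $\log L(u)$ is a centered Gaussian variable minus a positive constant. If $c\neq0$, then $\nabla_\varphi\log L(u)$ has the form (5.1) and is nonzero. But if $L(u)=1$ almost surely, the same would hold after each shift by a rational multiple of a $\varphi^j$, and this gradient would vanish.

*Proof of (ii).* For integers $R$ and $j$, the map $\tau\mapsto\max_{|c|\le R}\ell(c,\tau\varphi^j)$ is locally Lipschitz, hence differentiable almost everywhere. By Fubini's theorem and Cameron–Martin, it is almost surely differentiable at 0. All maximizers then have the same derivative in direction $\varphi^j$. This holds for every $R$ and $j$, so (5.2) gives uniqueness.

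Let $\mathcal N\subset\mathbb R^d$ be a Borel null set. Write $\varphi=\sum_{j\le k}\tau_j\varphi^j$. Let $\mathcal A_k$ be the event that, at $\tau=0$, some $c\in\mathcal N$ satisfies

$$\nabla_c\ell=0,\qquad\operatorname{rank}\,\partial_\tau\nabla_c\ell=d.\tag{5.3}$$

By (5.2), the event $\{\hat c\in\mathcal N\}$ is contained in $\bigcup_k\mathcal A_k$ up to a null event.

Fix an outcome. Near any solution $(c,\tau)$ of (5.3), the implicit function theorem expresses $d$ of the $\tau_j$ as smooth functions of $c$ and the other $k-d$. The shifts $\tau$ that carry the outcome into $\mathcal A_k$ therefore lie in countably many smooth images of subsets of $\mathcal N\times\mathbb R^{k-d}$. They form a null set in $\mathbb R^k$. Fubini's theorem and Cameron–Martin give $P(\mathcal A_k)=0$, and so $P(\hat c\in\mathcal N)=0$. □

### 5.2. Bounded noise

Condition on all $(E_i,x_i,\zeta_i)$ and on the integrals $\int_0^1S_1^{(j)}dx=S_1^{(j+1)}(1)$ occurring in (2.6). This fixes the $\boldsymbol e_i$ and the exponent (2.6). For every $k$, the vector $(\Gamma_i,\boldsymbol a_i)_{i\le k}$ still has a density. Indeed, $Y_0$ has a density, and $(S_\omega^{(1)},\dots,S_\omega^{(m+1)})$ is a Markov process with nondegenerate Gaussian transitions.

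When $\boldsymbol e_1,\dots,\boldsymbol e_k$ positively span $\mathbb R^d$, let $I_k(u)$ be $\int e^\Lambda d\alpha$ computed with the first $k$ constraints only. On any compact set, $L(u)=I_k(u)/I_k(0)$ for large $k$.

Where it is positive, $I_k$ is strictly log-concave in $s$. Log-concavity follows from the Prékopa–Leindler inequality. By Dubuc [9], equality in that inequality requires the two integrands to agree almost everywhere up to a translation and a constant factor. This is impossible here, because the volume of their support increases strictly with $s$.

*Proof of (i).* Suppose $\tilde u\ne0$. Adding the same amount to every $\boldsymbol a_i'\tilde u$ strictly increases $I_k(u)$ where it is positive, and leaves $I_k(0)$ unchanged.

Suppose instead that $\tilde u=0$ and $s\neq0$. Adding $\tau|E_i|$ to each $\Gamma_i$ turns the ratio into $I_k(s+\tau,0)/I_k(\tau,0)$, which is strictly monotone in $\tau$ where it is positive.

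In both cases the ratio equals 1 only on a Lebesgue null set of coefficients.

*Proof of (ii).* Regard $\Phi=\max_{|u|\le R}I_k(u)$ as a function of $(\Gamma_i,\boldsymbol a_i)_{i\le k}$, on the open set where it exceeds $\max_{|u|=R}I_k(u)$. It is nondecreasing in each $\Gamma_i$. For small $\tau$, adding $\tau|E_i|$ to every $\Gamma_i$ multiplies it by $e^{\lambda\tau}$. A perturbation of size $\epsilon$ in the coefficients is bracketed by two such shifts with $|\tau|\le C\epsilon$. Hence $\Phi$ is locally Lipschitz, and almost everywhere differentiable with

$$\sum_i|E_i|\,\frac{\partial\Phi}{\partial\Gamma_i}=\lambda\Phi>0 .$$

If $(s,\tilde u)$ is a maximizer, replacing $(\Gamma_i,\boldsymbol a_i)$ by $(\Gamma_i-\boldsymbol v'\tilde u,\boldsymbol a_i+\boldsymbol v)$ leaves $I_k(s,\tilde u)$ unchanged and so cannot decrease $\Phi$. At a point of differentiability this gives

$$\nabla_{\boldsymbol a_i}\Phi=\tilde u\,\frac{\partial\Phi}{\partial\Gamma_i}.$$

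This identity determines $\tilde u$, and strict log-concavity determines $s$. Taking large integers $R$ and $k$ proves uniqueness.

For absolute continuity, condition only on the Brownian paths. Subtracting $|E_i|s_0+\boldsymbol a_i'\tilde u_0$ from each $\Gamma_i$ moves $\hat u$ to $\hat u+u_0$. It changes the intensity of the marked Poisson process by a signed measure of total variation $O(|u_0|)$. So the law of $\hat u+u_0$ tends to that of $\hat u$ in total variation as $u_0\to0$. Such a law is the total variation limit of its mollifications, and is therefore absolutely continuous. □

## 6. The global maximum

Let $\Theta_n(R)=\{\theta\in\mathcal U:|u_n(\theta)|\le R\}$, together with its negative if $f$ is symmetric.

**Proposition 6.1.** *For all large $n$ and all $R>0$,*

$$P\Big(\sup_{\theta\notin\Theta_n(R)}p_\theta(\boldsymbol X)>\tfrac12p_{\theta^*}(\boldsymbol X)\Big)\le C\exp\{-R^{1/(q+1)}/C\}+Ce^{-n/C}.$$

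*Proof.* Write $\mathcal H_n(\theta)=\int(\bar p_\theta\,p_{\theta^*})^{1/2}$ for the Hellinger affinity.

*Step 1: one cube.* Let $\theta(v)$ be smoothly parameterized by a unit cube in $\mathbb R^{q+1}$. Suppose that $\|\nabla_v\log\bar p_{\theta(v)}\|_r\le M$ on the cube, with $M\ge1$. Fix $r'\in(q+1,r)$. We claim that

$$P\Big(\sup_vp_{\theta(v)}>\tfrac12p_{\theta^*}\Big)\le CM^{r'}\sup_v\mathcal H_n(\theta(v))^{1-r'/r}.\tag{6.1}$$

Let $\varphi(v)=\min\{1,\log^+(C_0\bar p_{\theta(v)}/p_{\theta^*})\}$. By (3.2), we can choose $C_0$ so that the event in (6.1) implies $\sup\varphi=1$. Morrey's inequality gives

$$\sup\varphi^{r'}\le C\int\big(1+|\nabla_v\log\bar p_{\theta(v)}|\big)^{r'}\,1_{\{C_0\bar p_{\theta(v)}\ge p_{\theta^*}\}}\,dv.$$

The event in the indicator has probability at most $C\mathcal H_n(\theta(v))$, and on it $dP\le C_0\,d\bar P_{\theta(v)}$. Hölder's inequality proves (6.1).

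*Step 2: blocks.* Let $\mathrm{TV}_\ell(\theta)$ be the total variation distance between the laws of $(X_1,\dots,X_\ell)$ under $\theta$ and $\theta^*$, both with noise density $f$. Replacing $f$ by $g/\int g$ changes the first law by at most $C\ell/n$. Blocks separated by $q$ observations are independent, and discarding observations cannot decrease affinity. So for each $\epsilon>0$ there is $C_\epsilon$ such that

$$\mathrm{TV}_\ell(\theta)\ge\epsilon\ \text{ and }\ n/\ell\ge C_\epsilon\quad\Longrightarrow\quad\mathcal H_n(\theta)\le\exp\{-n/(C_\epsilon\ell)\}.\tag{6.2}$$

*Step 3: parameters near $\theta^*$.* We have $\mathrm{TV}_\ell(\theta_\ell(u))=E(1-L_\ell(u))^+$. By Proposition 4.1, this converges uniformly on compact sets to the continuous function $E(1-L(u))^+$. The limit is positive for $u\neq0$, by Proposition 5.1(i) and Fatou's bound $EL(u)\le1$. Thus there are $\epsilon>0$ and $\ell_0$ such that $\mathrm{TV}_\ell(\theta)\ge\epsilon$ whenever $\ell\ge\ell_0$ and $1\le|u_\ell(\theta)|\le2$.

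For fixed $\theta\ne\theta^*$, each coordinate of $u_\ell(\theta)$ is a constant times a power of $\ell$, with exponent in $[\frac12,q+1]$. Let $\ell$ be the first integer with $|u_\ell(\theta)|\ge1$. If $\mathcal U$ is small enough, then $\ell\ge\ell_0$ and $|u_\ell(\theta)|\le2$. Consequently $|u_n(\theta)|\le2(n/\ell)^{q+1}$ for $n\geq\ell$, and (6.2) gives

$$\mathcal H_n(\theta)\le C\exp\{-|u_n(\theta)|^{1/(q+1)}/C\},\qquad\theta\in\mathcal U.$$

Take a neighborhood $\mathcal U'$ of $\theta^*$ with closure in $\mathcal U$. Sum (6.1) over the unit lattice cubes that meet $u_n(\mathcal U')\cap\{|u|>R\}$, using the second bound of Lemma 3.2. This gives the first term of the proposition.

*Step 4: all other parameters.* We recall Pólya's argument for identifiability. Suppose $\theta$ and $\theta^*$ give the same law to $\{X_t\}$. Then $\theta/\theta^*=\sum_j b_jz^j$ has modulus one on the circle. Applying Laurent polynomial filters $P_k$ with $P_k\theta^*\to1$ in $L^2$ shows that

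$$\sum_jb_jZ_j\overset d=Z_0,\qquad\sum_j b_j^2=1.$$

If $\max|b_j|<1$, iterating this identity and applying Lindeberg's theorem would make $f$ Gaussian. So $\theta=\pm z^j\theta^*$. Since $\theta^*$ has exact order $q$, we have $j=0$, and the minus sign requires $f$ to be symmetric.

Remove a small neighborhood of $\theta^*$, and of $-\theta^*$ in the symmetric case. The distance $\mathrm{TV}_\ell$ is lower semicontinuous in $\theta$ and nondecreasing in $\ell$. So on each compact set of remaining parameters, (6.2) applies with one fixed $\ell$.

For very large or very small $|\theta|$, note that under $\bar P_\theta$ the variable $X_1$ has second moment at most $C|\theta|^2$ and density at most $C/|\theta|$. The event $\{|X_1|\le|\theta|^{1/2}\}$ then shows that a single observation has affinity at most $C\min(|\theta|,|\theta|^{-1})^{1/4}$.

Together these facts give $\mathcal H_n(\theta)\le\exp\{-n(1+|j|)/C\}$ for the remaining $\theta$ with $|\theta|\asymp2^j$, $j\in\mathbb Z$. Cover each such shell, outside $\mathcal U'$ (and $-\mathcal U'$ in the symmetric case), by a bounded number of cubes of side a small multiple of $2^j$. Apply (6.1) with $M=Cn^{q+1}$ and sum over $j$. The total is at most $Ce^{-n/C}$. □

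*Proof of Theorem 2.1.* The likelihood is upper semicontinuous in $\theta$, by the domination used in Lemma 3.2. Proposition 6.1 therefore shows that its maximum is attained with probability tending to one, and that $\hat u_n=u_n(\hat\theta_n)$ is tight.

Letting $n\to\infty$ in the same bound gives $P(\sup_{|u|>R}L(u)>\frac12)\to0$ as $R\to\infty$. So Proposition 5.1(ii) applies.

For every fixed $u$,

$$\bar L_n(\hat u_n)\ge L_n(\hat u_n)\ge L_n(u)=\bar L_n(u)-o_p(1).$$

In any subsequential limit of $(\bar L_n,\hat u_n)$, the second component thus maximizes the continuous process $L$. By uniqueness it equals $\hat u$. □

## 7. Pile-up probabilities

### 7.1. Proof of Theorem 2.2

By Theorem 2.1 and the Skorokhod representation, we may suppose that $\hat u_n\to\hat u$ almost surely. The zeros of $\phi_\pm$ stay away from the circle. By (2.2), a zero lies on the circle exactly when some zero $\beta$ of (2.3) satisfies

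$$\operatorname{Re}\beta=-|\beta|^2/(2n).\tag{7.1}$$

Suppose this happens for infinitely many $n$. We show that $\hat c$ then belongs to a fixed Lebesgue null set.

Under (R), $\eta=1$, and the limiting polynomial (2.3) has a zero on the imaginary axis. The coefficient vectors with this property form a null set.

Under (B), $\beta\to0$ and $\beta^m/\eta\to-\hat c_{\omega m}$. So (7.1) forces $\hat c_{\omega m}\in i^m\mathbb R$. This is a null condition unless $\omega$ is real and $m$ is even. In that case we may assume $\hat c_{\omega m}\neq0$, so that $|\beta|^m\asymp\eta$. The imaginary part of (2.3) gives

$$\eta\,c_{\omega,m-1}\operatorname{Im}\beta=O\big(\eta|\beta|^2+|\beta|^{m+1}/n\big).$$

Hence $\hat c_{\omega,m-1}=0$, which is again a null condition.

Since $\hat c$ is absolutely continuous, the first assertion follows.

For a simple unit root, the side of the circle is determined in the limit by the sign of $\operatorname{Re}\hat c_{\omega1}$. Reversing the order of the observations reverses the coefficients of $\theta^*$ and of $\hat\theta_n$, and so reflects the estimated zeros in the circle. The reversed model has the same $f$ and the same unit roots, with $\phi_+^*$ and $\phi_-^*$ exchanged. In the limit this only permutes the coordinates of $h$, so the law of $\hat c$ is unchanged. The two sides therefore have equal limiting probabilities. □

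### 7.2. Remarks

**Remark 1.** Consider $X_t=\sigma(Z_t-\vartheta Z_{t-1})$ with true value $\vartheta=1$ and symmetric regular noise. Then $n(\hat\vartheta_n-1)$ converges in distribution to the maximizer over $\beta\in\mathbb R$ of

$$\log\int\exp\Big\{-\int_0^1G\,dW-\frac J2\int_0^1G^2dx\Big\}d\alpha,\qquad G(x)=\alpha e^{\beta x}+\beta\int_0^xe^{\beta(x-y)}dS(y).$$

To find the slope at $\beta=0$, write $S=W/J+S^\perp$. Itô's formula cancels every term not containing $S^\perp$, and what remains is distributed as

$$\sqrt{J-1}\int_0^1\Big\{B_1(x)-\int_0^1B_1(y)\,dy\Big\}dB_2(x),$$

with $B_1,B_2$ independent standard Brownian motions.

For Laplace noise $J=2$, and this agrees with (3.9) of [3]. For that noise, Theorem 2.2 proves the assertion made there about the global maximizer of the exact likelihood. For Gaussian noise the slope is identically zero. Combining Theorem 2.2 with [1, 6] gives a characterization: among densities with the smoothness and moments required in (R), the MA(1) estimator piles up if and only if the density is Gaussian.

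**Remark 2.** In the same model with uniform noise,

$$n^{3/2}(\hat\vartheta_n-1)\xrightarrow{d}\arg\max_\beta\Big[\min_i\{\Gamma_i^-+\beta S(x_i^-)\}+\min_i\{\Gamma_i^+-\beta S(x_i^+)\}\Big].$$

Here $(\Gamma_i^\pm,x_i^\pm)$ are two Poisson processes of intensity $1/\sqrt{12}$ on $(0,\infty)\times[0,1]$, independent of each other and of the Brownian motion $S$. The error of the exact estimator is smaller by a factor of order $\sqrt n$ than the $1/n$ scale of the Gaussian likelihood estimator.

**Remark 3.** The rates in Theorem 2.1 are optimal. For small $u\ne0$, the total variation distance between the laws at $\theta^*$ and $\theta_n(u)$ tends to $E(1-L(u))^+<1$. Taking $u$ along any coordinate axis shows that no estimator of that coordinate can have error $o_p(1)$ under both laws.

**Remark 4.** The results assume that the order and the shape of $f$ are correctly specified. They do not cover misspecified likelihoods, or non-regular densities outside (B) such as the exponential.
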